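\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}

\title{Time-Varying Strongly Convex Objectives:\\ Optimal Dimension-Free Per-Objective Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A method that tracks the minimizer of a weighted sum of changing objectives may persistently favor one objective over another. We determine how small the regret of every objective against that minimizer can be made. The objectives are fixed in advance, smooth and strongly convex, have $\nu$-H\"older Hessians with $0\le\nu\le1$, and change uniformly by at most $e\le1$ per round. A fixed number $K\ge2$ of exact first-order queries is allowed in each of $T$ rounds. In the worst case over dimensions, the optimal regret has order $1+Te^{(1+2\nu)/(2+\nu)}$ for deterministic methods and $1+Te^{(1+\nu)^2/(2+\nu)}$ for randomized ones. Hence the order $1+Te$ stated by Shafiei and Marecek is attainable deterministically exactly when $\nu=1$, and with randomization exactly when $\nu\ge(\sqrt5-1)/2$.
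\end{abstract}

\noindent\textbf{Keywords:} Time-varying optimization, Competing objectives, Regret lower bound, Randomization

\section{Introduction and Preliminaries}

Decisions that serve several criteria must often be revised as data arrive. A power dispatcher weighs cost against emissions while demand shifts, and a learning system weighs its losses on several groups while their distributions drift. A common approach is to agree on weights $\alpha_i$ for the objectives $\phi_{i,t}$ and to follow the minimizer $u^t$ of $\phi_t=\sum_i\alpha_i\phi_{i,t}$. With limited computation, the decisions $x^t$ lag behind $u^t$, and the lag need not affect all criteria alike.

Shafiei and Marecek \cite{SM} proposed to grade a method by the regret of each objective,
\[
\Reg_i=\sum_{t=1}^T\bigl(\phi_{i,t}(x^t)-\phi_{i,t}(u^t)\bigr).
\]
For their proximal-gradient method, and objectives that change by at most $e$ per round, their main theorem states
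\begin{equation}\label{eq:claim}
\Reg_i\le\frac1{\alpha_i}\Bigl[|\phi_1(x^1)-\phi_1(u^T)|+4(T-1)e+\|x^1-u^1\|^2+\sum_t\|u^{t+1}-u^t\|^2\Bigr].
\end{equation}
On the strongly convex problems considered here, the right-hand side is $O(1+Te)$.

Such a bound does not follow from a bound on $\sum_i\alpha_i\Reg_i$, because individual regrets can be negative. The weighted loss is of second order in $x^t-u^t$, whereas each competing objective gains or loses at first order. To keep these first-order terms from accumulating, a method must account for the values $\phi_{i,t}(u^t)$ at points that it never finds exactly. We determine how well this can be done.

The results concern smooth, strongly convex objectives with $\nu$-H\"older Hessians and a fixed number of exact queries per round. They are:
\begin{itemize}
\item lower bounds of order $1+Te^{(1+2\nu)/(2+\nu)}$ for deterministic methods and $1+Te^{(1+\nu)^2/(2+\nu)}$ for randomized methods, in dimension proportional to the total number of queries;
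\item matching upper bounds in every dimension with two queries per round, for objectives fixed in advance. For Lipschitz Hessians the randomized rate is $1+Te^{4/3}$, which improves on the order in \eqref{eq:claim};
\item a sharp analysis of the method of \cite{SM} with a common step size. It is order-optimal among deterministic methods for $\nu<1$. For $\nu=1$ it loses a factor $\log(1/e)$ over long horizons, so \eqref{eq:claim} fails even in dimension one.
\end{itemize}

\section{Related work}

For one strongly convex objective, online gradient descent \cite{Zin} has cumulative tracking error bounded in terms of the path length of the minimizers \cite{Mok}. In our setting this gives $\Reg_i=O(1+Te^{(1+\nu)/(2+\nu)})$, which both of our rates improve for $\nu>0$. Bounds in terms of squared path length or function variation \cite{Zhang,Zhao}, and recent tracking guarantees without strong convexity \cite{KMT}, concern the function being minimized, here the weighted sum. Multi-objective online learning has also been studied with a Pareto-type regret \cite{Jiang}. The per-objective guarantees of \cite{Kretzu} concern static objectives with a common minimizer. We know of no earlier lower bounds for the problem studied here.

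Our algorithm combines known devices. Correcting a functional by an approximate adjoint, so that the error is a product of two residuals, is standard in numerical analysis \cite{PG}. Tracking the adjoint alongside the solution is used in bilevel optimization \cite{Dag}. We estimate the remaining product by the random-sign rank-one compression used for recurrent networks by Tallec and Ollivier \cite{TO}. The weights are adjusted by dual ascent, as for long-term constraints \cite{MJY}.

The lower bounds condition a random matrix on adaptive queries, as in \cite{Sim,BHSW}; see \cite{DEM} for recent bounds for a single linear system. We need a statement about many systems with one common matrix, and obtain it by comparing volumes. Altering a function where it was not queried is classical \cite{NY}, and locally linear alterations around a minimizer appear in \cite[Appendix D]{Dorn}. The analysis of the gradient method uses Young's argument for Stieltjes sums \cite{Young}.

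\section{Problem Formulation}

Fix $n\ge2$ positive weights $\alpha_i$ with sum one, constants $0<\mu<L$ and $G,M>0$, and an exponent $\nu\in[0,1]$. An instance consists of functions $\phi_{i,t}:\R^N\to\R$ for $i\in[n]$ and $t\in[T]$, chosen before the method is run. The non-smooth terms permitted in \cite{SM} are zero. Norms are Euclidean or operator norms.

\begin{assume}[Problem Structure]\label{as:1}
Each $\phi_{i,t}$ is twice continuously differentiable and, for all $x\ne y$,
\[
\mu I\preceq\nabla^2\phi_{i,t}(x)\preceq LI,\qquad
\|\nabla\phi_{i,t}(0)\|\le G,\qquad
\|\nabla^2\phi_{i,t}(x)-\nabla^2\phi_{i,t}(y)\|\le M\|x-y\|^\nu.
\]
\end{assume}

\begin{assume}[Slow Changes]\label{as:2}
For a given $e\in(0,1]$, we have $|\phi_{i,t+1}(x)-\phi_{i,t}(x)|\le e$ for all $i$, $t<T$ and $x\in\R^N$.
\end{assume}

In particular $\|u^t\|\le G/\mu$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $n,\alpha,\mu,L,G,M,\nu$ and the query budget $K$. They never depend on $N$, $T$ or $e$. We write
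\[
q=1-\mu/L,\qquad \rho=e^{1/(2+\nu)},\qquad \eps=\rho^{1+\nu},\qquad \delta=\rho^\nu.
\]
As shown below, gradients change by $O(\eps)$ per round and Hessians by $O(\delta)$. The two optimal rates per round will be $\eps\delta$ and $\eps^{1+\nu}$. We repeatedly use
\begin{equation}\label{eq:scales}
\max\{\eps^2,\eps\delta^2\}\le\eps^{1+\nu}\le\eps\delta.
\end{equation}

\section{The Algorithm and Preliminaries}

\begin{assume}[Processing Power]\label{as:3}
In round $t$, the method first commits to $x^t$. It then makes at most $K$ adaptive queries. A query at $x$ returns $\phi_{i,t}(x)$ and $\nabla\phi_{i,t}(x)$ exactly, for all $i$. The parameters, including $T$ and $e$, are known, and memory and other computation are unrestricted.
\end{assume}

We use two measures of the difficulty of the problem.
\begin{enumerate}
\item[(A)] The deterministic minimax regret is
\[
\mathcal R^{\rm det}=\sup_N\ \inf_{\text{deterministic methods}}\ \sup_{\text{instances}}\ \max_i\Reg_i.
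\]
\item[(B)] The randomized minimax regret $\mathcal R^{\rm rand}$ is defined in the same way, with measurable randomized methods and $\E\max_i\Reg_i$.
\end{enumerate}
Note that $\max_i\Reg_i\ge\sum_i\alpha_i\Reg_i\ge0$ on every run.

Algorithm~\ref{alg} runs gradient descent in the background, with iterates $z^t$. Put
\[
g^t=\nabla\phi_t(z^t),\qquad a_i^t=\nabla\phi_{i,t}(z^t),\qquad H_t=\nabla^2\phi_t(z^t).
\]
None of these quantities is random. Time is divided into cycles $I_k=\{(k-1)m+1,\dots,km\}$ of length $m=n+1$. By convexity, the regret of the background iterates for objective $i$ in cycle $k$ is at most
\[
D_i^k=\sum_{t\in I_k}\ip{a_i^t}{z^t-u^t}.
\]
The algorithm estimates this debt and repays it by shifting its decisions. The vector $p_i^k$ tracks $H_t^{-1}a_i^t$. The randomized version also estimates the error caused by the inaccuracy of $p_i^k$, using vectors $w_i^k$ and $v^k$.

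For $p\ne0$, a product $H_tp$ is computed with one extra query as
\begin{equation}\label{eq:fd}
\frac{\|p\|}{h}\Bigl(\nabla\phi_t\bigl(z^t+hp/\|p\|\bigr)-g^t\Bigr).
\end{equation}
The error is at most $Mh^\nu\|p\|$. We use the algorithm only for $\nu>0$.

\begin{algorithm}[ht]
\caption{Gradient tracking with repayment}\label{alg}
\textbf{Input:} warm-up length $k_0\ge1$, steps $h,\eta>0$. Set $\theta=\sqrt q$, $z^1=p_i^1=w_i^1=v^1=0$, $\lambda^{k_0+1}=\alpha$.

\textbf{For} $k=1,2,\dots$, until round $T$:
\begin{enumerate}
\item Draw a uniformly random ordering $\tau_0,\dots,\tau_n$ of $I_k$ and independent uniform signs $\sigma_1,\dots,\sigma_n$. In the \emph{deterministic version}, use the natural ordering and set all $\sigma_i=0$.
\item If $k\le k_0$, set $d^k=0$ and all $\sigma_i=0$. Otherwise set $d^k=-\frac1L\sum_i\lambda_i^ka_i^{(k-1)m}$.
\item In each round $t\in I_k$, play $x^t=z^t+d^k$, query $z^t$, and set $z^{t+1}=z^t-g^t/L$. Use the second query to compute $H_tv^k$ if $t=\tau_0$, and $r_i^k=a_i^t-H_tp_i^k$ if $t=\tau_i$ with $i\ge1$.
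\item Set
\begin{gather*}
p_i^{k+1}=p_i^k+r_i^k/L,\qquad w_i^{k+1}=\theta w_i^k+\sigma_ir_i^k,\\
v^{k+1}=\theta^{-1}(I-H_{\tau_0}/L)v^k+\textstyle\sum_{j=1}^n\sigma_jg^{\tau_j}.
\end{gather*}
\item If $k>k_0$, set
\[
\hat D_i^k=\sum_{t\in I_k}\ip{p_i^k}{g^t}+\frac mL\ip{w_i^k}{v^k},\qquad
\ell_i^k=\sum_{t\in I_k}\Bigl(\ip{a_i^t}{d^k}+\frac L2\|d^k\|^2\Bigr),
\]
and let $\lambda^{k+1}$ be the projection of $\lambda^k+\eta(\ell^k+\hat D^k)$ onto the unit simplex.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:drift}
For $s\ne t$, put $r=(|t-s|e)^{1/(2+\nu)}$. For all $i$ and $x$,
\[
\|\nabla(\phi_{i,t}-\phi_{i,s})(x)\|\le Cr^{1+\nu},\qquad
\|\nabla^2(\phi_{i,t}-\phi_{i,s})(x)\|\le Cr^\nu,\qquad
\|u^t-u^s\|\le Cr^{1+\nu}.
\]
If $\|z^1\|\le G/\mu$ and $z^{t+1}$ results from one or more gradient steps on $\phi_t$ from $z^t$, with step size $1/L$, then $\|z^t-u^t\|\le C(q^t+\eps)$. Consequently, playing $z^t$ for $O(\log(2/e))$ rounds contributes $O(1)$ to each regret.
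\end{lem}

\begin{proof}
Let $f=\phi_{i,t}-\phi_{i,s}$, so $|f|\le r^{2+\nu}$. For a unit vector $y$,
\[
f(x\pm ry)=f(x)\pm r\ip{\nabla f(x)}y+\tfrac12r^2\ip y{\nabla^2f(x)y}+O(r^{2+\nu}).
\]
Subtracting and adding the two expansions gives the first two bounds. Strong convexity gives the third. A gradient step is a $q$-contraction, so $\|z^{t+1}-u^{t+1}\|\le q\|z^t-u^t\|+C\eps$. Finally, the objectives are uniformly Lipschitz on bounded sets, and $\eps\log(2/e)=O(1)$.
\end{proof}

The next lemma is the basis of the upper bounds. Let $\E_k$ denote expectation conditional on the random choices made before cycle $k$.

\begin{lem}\label{lem:est}
Let $\nu>0$. There are choices of $h$ and $k_0=O(\log(2/e))$ such that $\|\hat D^k\|\le C\eps$ and the following hold in every complete cycle $k>k_0$.
\begin{enumerate}
\item[a)] For $(k-1)m\le s,t\le km$, we have $\|z^t-u^t\|+\|a_i^t-a_i^s\|\le C\eps$ and $\|H_t-H_s\|\le C\delta$.
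\item[b)] In the deterministic version, $\|D^k-\hat D^k\|\le C\eps\delta$.
\item[c)] In the randomized version,
\[
D^k-\hat D^k=\E_k\Psi^{k+1}-\Psi^k+O(\eps^{1+\nu}),
\]
where each $\Psi^k\in\R^n$ is determined before cycle $k$ and $\|\Psi^k\|\le C\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $k_0$ to be a large multiple of $\log(2/e)$, rounded up. Lemma~\ref{lem:drift} and $\eps^\nu\le\delta$ give a) for all $k\ge k_0/2$. In these cycles $\|g^t\|\le C\eps$, and Taylor's formula gives $g^t=H_t(z^t-u^t)+O(\eps^{1+\nu})$. Since $a_i^t$ is bounded,
\begin{equation}\label{eq:adjoint}
D_i^k=\sum_{t\in I_k}\ip{p_i^k}{g^t}+\sum_{t\in I_k}\ip{a_i^t-H_tp_i^k}{H_t^{-1}g^t}+O(\eps^{1+\nu}).
\end{equation}

Suppose first that Hessian products are exact. The update of $p_i^k$ is a $q$-contraction towards the bounded vector $H_{\tau_i}^{-1}a_i^{\tau_i}$, so $p_i^k$ is bounded. From cycle $k_0/2$ on, this target moves by $O(\delta)$ per cycle. Therefore
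\[
\|a_i^t-H_tp_i^k\|\le C\delta\qquad(k>k_0,\ t\in I_k).
\]
In the deterministic version $v^k=0$, so \eqref{eq:adjoint} proves b). In both versions, the recursions for $w_i^k$ and $v^k$ contract by the factor $\theta$ and have zero input during the warm-up. Hence $\|w_i^k\|\le C\delta$, $\|v^k\|\le C\eps$ and $\|\hat D^k\|\le C\eps$.

For c), define $\Psi_i^k=m\ip{w_i^k}{H_{(k-1)m}^{-1}v^k}$. Averaging over the signs of cycle $k$, with its ordering fixed, gives
\begin{align*}
\E_\sigma\Psi_i^{k+1}
&=m\ip{w_i^k}{H_{km}^{-1}(I-H_{\tau_0}/L)v^k}+m\ip{r_i^k}{H_{km}^{-1}g^{\tau_i}}\\
&=\Psi_i^k-\frac mL\ip{w_i^k}{v^k}+m\ip{r_i^k}{H_{\tau_i}^{-1}g^{\tau_i}}+O(\eps\delta^2).
\end{align*}
In the second line, each matrix was changed by $O(\delta)$ between vectors of norms $O(\delta)$ and $O(\eps)$. As $\tau_i$ is uniform on $I_k$, the mean of the third term is the second sum in \eqref{eq:adjoint}. With \eqref{eq:scales}, this proves c).

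Now use \eqref{eq:fd} with $Mh^\nu\le c\eps^2$. For small $c$, the computed vectors $p_i^k,w_i^k,v^k$ remain bounded. Their recursions are contractive and do not involve $\lambda^k$, so they differ by $O(\eps^2)$ from the exact vectors with the same random choices. This changes $\hat D^k$ by $O(\eps^2)$, which all the claimed bounds absorb when $\Psi^k$ is defined from the exact vectors.
\end{proof}

\section{Main Results}

Our main result determines both minimax regrets.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, for every fixed $K\ge2$, all $T\ge1$ and all $e\in(0,1]$,
\[
\mathcal R^{\rm det}\asymp1+Te^{\frac{1+2\nu}{2+\nu}},\qquad
\mathcal R^{\rm rand}\asymp1+Te^{\frac{(1+\nu)^2}{2+\nu}}.
\]
The lower bounds use dimension $N=O(KT)$ and also hold for $K=1$.
\end{thm}

The lower bounds rest on a lemma about linear systems with a common matrix. Let $Z$ be a symmetric $N'\times N'$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/N'$ on the diagonal and $1/N'$ above it. Fix $\gamma\in(0,1/10]$ and put $H=I+\gamma Z$. Let $b_1,\dots,b_T$ be uniform unit vectors, independent of each other and of $Z$.

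In round $t$, a player is shown $b_t$. It then adaptively chooses $K$ unit vectors $y_j$, each orthogonal to all its earlier choices, and is shown $Hy_j$ after each choice. Let $V_t$ be the span of $y_1,\dots,y_{tK}$, and put $\gamma_K=(\gamma/4)^{K+1}$.

\begin{lem}\label{lem:matrix}
If $N'$ is a sufficiently large multiple of $KT$, then for every player, possibly randomized, with probability at least $1/2$ we have $\|Z\|\le3$ and
\begin{enumerate}
\item[a)] $\dist(H^{-1}b_t,V_t)\ge\gamma_K$ for all $t$;
\item[b)] $\sum_{t=1}^T\dist(H^{-1}b_t,V_T)^2\ge\gamma_K^2T$.
\end{enumerate}
\end{lem}

\begin{proof}
The bound $\Pr(\|Z\|>3)\le2\exp(-cN')$ is standard \cite[Theorem II.11]{DS}. List the revealed vectors chronologically:
\[
b_1,\ Hy_1,\dots,Hy_K,\ b_2,\ Hy_{K+1},\dots,Hy_{TK}.
\]
Conditionally on the history before $Hy_j$ is revealed, the compression of $Z$ to $\{y_1,\dots,y_{j-1}\}^\perp$ is a Gaussian matrix with the original entry variances. This follows by induction, because its law is orthogonally invariant and its first row is independent of the remaining block.

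Consider the orthogonal complement of $y_1,\dots,y_j$ and all vectors listed before $Hy_j$. It has dimension at least $N'-3KT\ge N'/2$. The projection of $Zy_j$ onto it is conditionally a centered Gaussian with covariance $I/N'$. Its norm is therefore at least $1/2$, except with probability $2\exp(-cN')$. The same bound holds for the projection of $b_t$ orthogonally to its predecessors. By a union bound, with probability at least $1/2$ we have $\|Z\|\le3$ and every listed vector is at distance at least $\gamma/2$ from the span of its predecessors. On this event, $\|H\|\le2$ and $\|H^{-1}\|\le2$.

The volume spanned by a list of vectors is the product of these successive distances, in any order. Project the $K+1$ vectors of round $t$ orthogonally to all earlier listed vectors. Computing their volume first chronologically, and then with $b_t$ last, gives
\[
(\gamma/2)^{K+1}\le2^K\dist(b_t,HV_t)\le2^{K+1}\dist(H^{-1}b_t,V_t).
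\]
This proves a). Moving all the $b_t$ to the end of the whole list similarly gives
\[
(\gamma/2)^{(K+1)T}\le2^{(K+1)T}\prod_{t=1}^T\dist(H^{-1}b_t,V_T).
\]
The arithmetic--geometric mean inequality yields b).
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} For $\nu=0$ both rates equal $1+T\eps$, and playing $z^t$ suffices by Lemma~\ref{lem:drift}. For $\nu>0$, use Algorithm~\ref{alg}. The warm-up and an incomplete last cycle contribute $O(1)$. Sums over $k$ below run over the other cycles.

By smoothness and convexity, the regret of objective $i$ in cycle $k$ is at most $\ell_i^k+D_i^k$. Put $R^k=\ell^k+\hat D^k$. Since $d^k$ is bounded, $\|R^k\|\le C(\|d^k\|+\eps)$. Lemma~\ref{lem:est}a) gives $\sum_i\lambda_i^ka_i^t=-Ld^k+O(\eps)$ for $t\in I_k$. Thus
\[
\ip{\lambda^k}{\ell^k+D^k}\le-\frac{mL}2\|d^k\|^2+C\eps\|d^k\|+C\eps^2\le-c_0\|R^k\|^2+C\eps^2,
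\]
with $c_0>0$ independent of $\eta$. Let $\mathbf 1_i$ be the $i$th vertex of the simplex. Summing the inequalities $\|\lambda^{k+1}-\mathbf 1_i\|^2\le\|\lambda^k+\eta R^k-\mathbf 1_i\|^2$ gives
\[
\sum_k\ip{\mathbf 1_i-\lambda^k}{R^k}\le\frac1\eta+\frac\eta2\sum_k\|R^k\|^2.
\]
Together these imply
\begin{equation}\label{eq:master}
\Reg_i\le C(1+T\eps^2)+\frac1\eta-\Bigl(c_0-\frac\eta2\Bigr)\sum_k\|R^k\|^2+\sum_k\ip{\mathbf 1_i-\lambda^k}{D^k-\hat D^k}.
\end{equation}
Take $\eta=\min\{1,c_0\}$. In the deterministic version, Lemma~\ref{lem:est}b) gives $\Reg_i\le C(1+T\eps\delta)$.

In the randomized version, write
\[
D^k-\hat D^k=\Psi^{k+1}-\Psi^k+\xi^k+O(\eps^{1+\nu}),\qquad \xi^k=\E_k\Psi^{k+1}-\Psi^{k+1}.
\]
Since $\|\lambda^{k+1}-\lambda^k\|\le\eta\|R^k\|$, summation by parts gives
\[
\sum_k\ip{\mathbf 1_i-\lambda^k}{\Psi^{k+1}-\Psi^k}
\le C+C\eps\eta\sum_k\|R^k\|
\le C(1+T\eps^2)+\frac\eta2\sum_k\|R^k\|^2.
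\]
The negative term in \eqref{eq:master} absorbs the last sum. For each $i$, the terms $\ip{\mathbf 1_i-\lambda^k}{\xi^k}$ are martingale differences of size $O(\eps)$. The expected maximum over $i$ of their sums is therefore at most $C\eps\sqrt T\le C(1+T\eps^2)$. Hence $\E\max_i\Reg_i\le C(1+T\eps^{1+\nu})$.

\medskip\noindent\emph{Form of the hard instances.} Write $x=(x_0,y)\in\R\times\R^{N'}$ and $\kappa=(\mu+L)/2$. We take
\begin{equation}\label{eq:inst}
\phi_{i,t}(x)=\kappa f_t(x)+\beta_ix_0,\qquad
\beta=\tfrac G2(\alpha_2,-\alpha_1,0,\dots,0).
\end{equation}
Then $\phi_t=\kappa f_t$ and $\Reg_i\ge\beta_i\sum_t(x_0^t-u_0^t)$, so
\begin{equation}\label{eq:red}
\max_i\Reg_i\ge c\,\Bigl|\sum_t(x_0^t-u_0^t)\Bigr|.
\end{equation}
In each construction, $\|\nabla^2f_t-I\|$, $\|\nabla f_t(0)\|$, the H\"older constant of $\nabla^2f_t$, and $|f_{t+1}-f_t|/e$ will all be $O(\gamma)$, uniformly in $\gamma$. A small constant $\gamma$ then ensures Assumptions~\ref{as:1} and~\ref{as:2}.

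The stationary instances $f_t=\frac12(x_0\pm\gamma)^2+\frac12\|y\|^2$ cannot be distinguished before the first decision. Since $\max_i\Reg_i\ge\kappa f_1(x^1)$, both minimax regrets are at least a positive constant.

For the terms proportional to $T$, fix a smooth radial cutoff $\chi$ that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Its first three derivatives are bounded independently of the dimension. Let $P$ be a polynomial of degree at most two with $P(0)=0$ and $\|\nabla P(0)\|,\|\nabla^2P\|\le1$. For $0<r\le1$, define
\[
[P]_r(x)=\gamma r^{2+\nu}\chi(x/r)P(x/r).
\]
Its derivative of order $j\le3$ is $O(\gamma r^{2+\nu-j})$. The cases $j=2,3$ show that its Hessian has $\nu$-H\"older constant $O(\gamma)$. If $r\le\rho$, its values are $O(\gamma e)$. Thus, when $\|H-I\|=O(\gamma)$, we may add two such terms, chosen afresh in each round, to
\[
Q_H(x)=\tfrac12x_0^2+\tfrac12\ip y{Hy}.
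\]

\medskip\noindent\emph{Randomized lower bound.} Draw $H$ and $b_t$ as in Lemma~\ref{lem:matrix}, and run the method on
\[
f_t^0=Q_H+[-\ip{b_t}y]_\rho.
\]
(Extend the method arbitrarily to answers that no admissible instance produces.) A query $(x_0,y)$ can be answered from $b_t$ and $Hy$. Orthonormalizing the queries, and adding unused directions when needed, turns the method into a player. The $y$-part of every query in round $t$ then lies in $V_t$.

Suppose that the event of the lemma occurs. For $\|x\|\le\rho/2$ the added term is $-\gamma\eps\ip{b_t}y$. Hence the minimizer of $f_t^0$ is $\bar u^t=(0,\gamma\eps H^{-1}b_t)$, whose norm is at most $\rho/5$. By part a), every query in round $t$ is at distance at least $r=\gamma\gamma_K\eps$ from $\bar u^t$. With the same random seed, the method therefore has identical runs on $(f_t^0)$ and on the two sequences
\[
f_t^\pm(x)=f_t^0(x)+[\mp x_0]_r(x-\bar u^t).
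\]
Their minimizers are $\bar u^t\pm(\gamma r^{1+\nu},0)$, because both cutoffs equal one near these points and the gradient vanishes there. By \eqref{eq:red}, the two values of $\max_i\Reg_i$ sum to at least $cT\eps^{1+\nu}$.

Choose the common sign uniformly, and substitute any admissible instance when $\|Z\|>3$. This distribution of instances is independent of the seed. Since $\max_i\Reg_i\ge0$ always, its mean is at least $cT\eps^{1+\nu}$. Some fixed instance has at least this expected regret.

\medskip\noindent\emph{Deterministic lower bound.} Now use
\[
f_t^H=Q_H+[-(1+x_0)\ip{b_t}y]_\rho.
\]
The method again defines a player. Fix $H,b_1,\dots,b_T$ for which the event of the lemma occurs. Let $\Pi$ be the orthogonal projector onto $V_T^\perp$, and put $H'=H+\gamma\Pi$. The matrices agree on $V_T$, so the runs on $(f_t^H)$ and $(f_t^{H'})$ are identical.

For $\|x\|\le\rho/2$ the added term is $-\gamma(\eps+\delta x_0)\ip{b_t}y$. With $\zeta_t=\ip{b_t}{H^{-1}b_t}\in(0,2]$, the stationarity equations have the solution
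\[
x_0=\frac{\gamma^2\eps\delta\,\zeta_t}{1-\gamma^2\delta^2\zeta_t},\qquad
y=\gamma(\eps+\delta x_0)H^{-1}b_t.
\]
This point lies inside that ball, so it is the minimizer. Its first coordinate increases with $\zeta_t$ at rate at least $\gamma^2\eps\delta$. The same formulas hold for $H'$, with $\zeta_t'=\ip{b_t}{(H')^{-1}b_t}$. From
\[
H^{-1}-(H')^{-1}=H^{-1}\bigl(\gamma\Pi-\gamma^2\Pi(H')^{-1}\Pi\bigr)H^{-1}
\]
we obtain $\zeta_t-\zeta_t'\ge\frac\gamma2\dist(H^{-1}b_t,V_T)^2$. By part b), the sums $\sum_tu_0^t$ of the two instances differ by at least $\frac12\gamma^3\gamma_K^2T\eps\delta$. By \eqref{eq:red}, one of them has $\max_i\Reg_i\ge cT\eps\delta$.
\end{proof}

We next compare the method of \cite{SM} with these rates. With zero non-smooth terms and all step sizes equal to $1/L$, its averaged step is a gradient step on $\phi_t$.

\begin{thm}\label{thm:gd}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\|x^1\|\le G/\mu$, and let $x^{t+1}$ result from $K\ge1$ gradient steps on $\phi_t$ from $x^t$, with step size $1/L$.
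\begin{enumerate}
\item[a)] If $\nu<1$, then $\max_i\Reg_i\le C(1+Te^{(1+2\nu)/(2+\nu)})$.
\item[b)] If $\nu=1$, then $\max_i\Reg_i\le C(1+Te\log(2/e))$. For all sufficiently small $e$ and all $T\ge1/e$, there is an instance with $N=1$ on which $\max_i\Reg_i\ge cTe\log(1/e)$ for every such $x^1$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} By Lemma~\ref{lem:drift}, we may discard the first $O(\log(2/e))$ rounds and assume $\|x^t-u^t\|\le C\eps$. Put
\[
B_t=I-\bigl(I-\nabla^2\phi_t(u^t)/L\bigr)^K\succeq(\mu/L)I,\qquad
\pi^t=B_t^{-1}\nabla\phi_{i,t}(u^t).
\]
Linearizing the $K$ steps at $u^t$ gives $x^t-x^{t+1}=B_t(x^t-u^t)+O(\eps^{1+\nu})$. Hence the regret in round $t$ is $S(t,t+1)+O(\eps^{1+\nu})$, where $S(s,t)=\ip{\pi^s}{x^s-x^t}$.

Let $a=(1+2\nu)/(2+\nu)$. For $s<s'<t\le s+1/e$, Lemma~\ref{lem:drift} gives
\[
|S(s,s')+S(s',t)-S(s,t)|\le\|\pi^{s'}-\pi^s\|\,\|x^{s'}-x^t\|\le C((t-s)e)^a.
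\]
Starting from unit intervals, merge adjacent intervals in pairs $\lfloor\log_2(1/e)\rfloor$ times. Stage $j$ makes at most $2T/2^j$ merges, each with error $O((2^je)^a)$. At most $1+2Te$ bounded terms remain. Therefore
\[
\Reg_i\le C\Bigl(1+Te^a\sum_{0\le j\le\log_2(1/e)}2^{j(a-1)}\Bigr),
\]
which proves both upper bounds.

\medskip\noindent\emph{Example for $\nu=1$.} Put $J=\lfloor\frac1{30}\log_2(1/e)\rfloor$, $\rho_j=2^je^{1/3}$ and $\omega_j=2\pi8^{-j}$, so that $\rho_J\le e^{0.3}$ and $\rho_j^3\omega_j=2\pi e$. Use \eqref{eq:inst} on $\R$ with
\[
f_t(x)=\tfrac12x^2+\sum_{j=1}^J\bigl[\tfrac12\cos(\omega_jt)x^2-\sin(\omega_jt)x\bigr]_{\rho_j}.
\]
The third derivatives of the summands are $O(\gamma)$ and vanish outside the disjoint sets $\rho_j/2<|x|<\rho_j$. In one round, summand $j$ changes by $O(\gamma e|x|/\rho_j)$ if $|x|<\rho_j$, and is zero otherwise. These changes sum to $O(\gamma e)$. The bounds on the first two derivatives also sum geometrically, so the instance is admissible.

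For $|x|\le e^{1/3}$, we have $f_t(x)=\frac12h_tx^2-b_tx$, where
\[
h_t=1+\gamma\sum_j\rho_j\cos(\omega_jt)=1+O(e^{0.3}),\qquad
b_t=\gamma\sum_j\rho_j^2\sin(\omega_jt)=O(e^{0.6}).
\]
Thus $u^t=b_t/h_t=b_t+O(e^{0.9})$ for small $e$. By contraction, changing $x^1$ changes each regret by $O(1)$, so take $x^1=0$. Each gradient step moves to a point between the current iterate and $u^t$. All iterates are therefore $O(e^{0.6})$ and stay in the quadratic region.

Let $B(h)=1-(1-\kappa h/L)^K$, $A=1-B(1)\in(0,1)$ and $\Delta_t=x^t-u^t$. Then $x^t-x^{t+1}=B(h_t)\Delta_t$, and
\[
\Delta_{t+1}=A\Delta_t-(b_{t+1}-b_t)+O(e^{0.9}).
\]
It follows that $\Delta_t=\bar\Delta_t+O(e^{0.9}+A^t)$, where
\[
\bar\Delta_t=-\gamma\sum_j\rho_j^2\operatorname{Im}\Bigl(\frac{z_j-1}{z_j-A}\,(z_j)^t\Bigr),\qquad z_j=\exp(\mathrm i\omega_j),
\]
is the periodic solution of the recursion without its error term. The sum $\sum_tB(h_t)\Delta_t$ telescopes to $O(1)$. Expanding $B$ at $1$ gives
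\[
B(1)\sum_t\Delta_t=-B'(1)\sum_t(h_t-1)\bar\Delta_t+O(1+Te^{1.2}).
\]
By orthogonality of the frequencies, the mean of $-(h_t-1)\bar\Delta_t$ over the period $8^J\le e^{-0.1}$ is
\[
\frac{\gamma^2}2\sum_{j=1}^J\rho_j^3\,\frac{(1-A)\sin\omega_j}{|z_j-A|^2}\ge cJe.
\]
An incomplete period contributes $O(1)$. Since $B'(1)>0$ and $Te\ge1$, we get $\sum_t\Delta_t\ge cTe\log(1/e)$ for small $e$. Now apply \eqref{eq:red}.
\end{proof}

The two theorems show when the order of \eqref{eq:claim} can be achieved.

\begin{cor}
Under Assumptions~\ref{as:1}--\ref{as:3} with fixed $K\ge2$, a dimension-free bound $O(1+Te)$ holds for $\mathcal R^{\rm det}$ if and only if $\nu=1$, and for $\mathcal R^{\rm rand}$ if and only if $\nu\ge(\sqrt5-1)/2$. Inequality \eqref{eq:claim} fails for the method of Theorem~\ref{thm:gd}, even with $N=1$ and $\nu=1$.
\end{cor}

\begin{proof}
The exponents in Theorem~\ref{thm:main} are at least one exactly when $\nu\ge1$ and $\nu^2+\nu\ge1$, respectively. For the last claim, Lemma~\ref{lem:drift} gives $\|u^{t+1}-u^t\|^2\le C\eps^2\le Ce$. The right-hand side of \eqref{eq:claim} is thus $O(1+Te)$ whenever $\|x^1\|\le G/\mu$. This includes the start at the minimizer of $\phi_{1,1}$ prescribed in \cite{SM}. Theorem~\ref{thm:gd}b) exceeds this order as $e\to0$.
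\end{proof}

\section{Conclusions}

We have found the optimal dimension-free per-objective regret for slowly changing, smooth, strongly convex objectives with H\"older Hessians and a fixed budget of at least two queries. The two rates have different causes. In high dimension, any method can miss a perturbation confined to a ball of radius proportional to $\eps$ around the current minimizer, and this costs $\eps^{1+\nu}$ per round. A deterministic method also cannot resolve the accumulated interaction between gradient drift and Hessian drift, and this costs $\eps\delta$.

The lower bounds use a dimension that grows with the horizon, and their constants decay exponentially in $K$. Faster rates may therefore be possible in fixed dimension or with a growing budget. Algorithm~\ref{alg} relies on exact gradients for its finite differences, and the upper bounds do not cover non-smooth terms.

\end{document}
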